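# Saturated Cooperative Networks with One Unstable Mode Have Finite Mutually Similar Abstractions Exactly off a Self-Similar Set of Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how far abstraction by approximate composition extends beyond the small-gain condition. We consider strongly connected cooperative networks of scalar saturated linear components with finite inputs, a common gain, exactly one unstable mode, and suitably large initial and state sets. Equivalence means approximate simulation in both directions. Finite abstractions of every precision exist if and only if a weighted sum of the composition tolerances avoids an explicit self-similar set. The distance to this set determines, up to constants, both the conservatism of approximate composition and the size of the smallest compositional abstraction. An analogous existence criterion holds for scalar expanding nonlinear loops. With two unstable modes, a whole interval of tolerances can fail at arbitrarily large gain.

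**Keywords:** Symbolic control, Approximate composition, Unstable networks, Self-similar sets

## 1. Introduction

Symbolic control replaces a dynamical system by a finite model on which verification and synthesis are algorithmic. If each system approximately simulates the other, conclusions transfer in both directions (Girard and Pappas, 2007). Such models are usually built under incremental stability, and Pola and Tabuada (2009) show that an unstable system may lack even a countable approximately bisimilar model.

For networks, Tazaki and Imura (2008) compose bisimilar abstractions of linear subsystems. Saoud et al. (2021) introduce approximate composition, in which each component reads its neighbours up to a tolerance. Belamfedel Alaoui et al. (2022, Theorems 6 and 8) bound the conservatism caused by enlarging the tolerances from $\mu_i$ to $\bar\mu_i$. For incrementally input-to-state stable ($\delta$-ISS) components, their bound is any $\varepsilon$ satisfying the small-gain condition

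$$\beta_i(\varepsilon,1)+\gamma_i^{int}(\varepsilon+\bar\mu_i-\mu_i)\le\varepsilon\quad\text{for all }i.\tag{1}$$

Their compositional theorems rest on this bound, and Saharsh et al. (2026) extend the approach to stochastic networks. Without stability, Zamani et al. (2012) construct over-approximations, and Liu (2017) places a finite model between two disturbance levels. Saoud et al. (2026) relate upper and lower abstractions of a monotone system through a perturbed system.

The results without stability do not say whether two nearby disturbance levels produce nearby behaviour over an infinite horizon. They therefore leave open what can replace (1).

This paper answers the question for the networks of Section 3, whose components are $\delta$-ISS but whose interconnection has one unstable mode. The inputs generate a self-similar set $K$ on that mode, and the critical tolerances form the set $E=(K-K)/2$.

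- At distance $D$ from $E$, enlarging the tolerance by $\eta$ causes conservatism of exact order $\min\{1,\eta/D\}$ (Theorem 5).
- Off $E$, a compositional abstraction of precision $\varepsilon$ needs $\Theta(1/(\varepsilon D))$ states per component, for two or more components. On $E$, no finite model of small precision exists, compositional or not (Theorem 7).
- A similar existence criterion holds for scalar expanding nonlinear loops (Theorem 9).
- For a fixed number of inputs and large gain, $E$ has measure zero. Existence for almost every tolerance can fail with two unstable modes (Theorem 10).

## 2. Preliminaries and problem statement

**Notations.** We write $\|\cdot\|$ for the infinity norm and its induced matrix norm, $\mathbf 1$ for the all-ones vector, and $d_K$ for the distance to a set $K$. Vector inequalities and the minimum $\wedge$ are componentwise. Sums of sets are Minkowski sums. The map $\operatorname{sat}$ clips each coordinate to $[-L,L]$.

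### 2.1 Transition systems

A transition system $S=(X,X^0,U,\Delta,H)$ has states $X$, initial states $X^0$, inputs $U$, successor sets $\Delta(x,u)$ and an output map $H:X\to\mathbb R^N$. An input $u$ is enabled at $x$ if $\Delta(x,u)\neq\emptyset$.

Consider components $S_1,\dots,S_N$ that output their states. Component $i$ also has an internal input $w_i=(w_{ij})_{j\in\mathcal N(i)}$, indexed by its neighbours. For $M=(\mu_1,\dots,\mu_N)$, the *approximate composition* $S_M$ has the product state, initial and input sets. At each step, component $i$ may use any internal input with $|w_{ij}-x_j|\le\mu_i$ for all $j\in\mathcal N(i)$.

### 2.2 Approximate (alternating) simulation relations

Compared systems share their input set, and inputs are matched exactly.

**Definition 1.** A relation $\mathcal R\subseteq X_1\times X_2$ is *$\varepsilon$-tracking* from $S_1$ to $S_2$ if every $(x,y)\in\mathcal R$ satisfies:

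- (i) $\|H_1(x)-H_2(y)\|\le\varepsilon$;
- (ii) for each $u$ and each $x'\in\Delta_1(x,u)$, some $y'\in\Delta_2(y,u)$ has $(x',y')\in\mathcal R$.

It is an *$\varepsilon$-simulation* if each state of $X_1^0$ is related to a state of $X_2^0$. A simulation is *full* if each state of $X_2^0$ is also related to a state of $X_1^0$. We write $S_1\approx^\varepsilon S_2$ if $\varepsilon$-simulations exist in both directions.

**Definition 2.** An *alternating $\varepsilon$-simulation* relates each state of $X_2^0$ to a state of $X_1^0$ and satisfies (i). Moreover, for related $(x,y)$, each input enabled at $y$ is enabled at $x$ and satisfies (ii). We write $S_1\approx_{\mathcal A}^\varepsilon S_2$ if such relations exist in both directions.

These mutual similarities are the $(\varepsilon,0)$-approximate (alternating) bisimilarities of Belamfedel Alaoui et al. (2022). Girard and Pappas (2007) require more, namely that one relation and its inverse both be simulations. We call that *strong* bisimilarity.

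Tracking relations, simulations and full simulations compose, and their precisions add. When all inputs are enabled everywhere, a full simulation is also an alternating simulation.

**Proposition 1.** Let all inputs of $S$ be enabled everywhere, and let $\hat S$ be finite. If $S\approx^\varepsilon\hat S$, there are a $2\varepsilon$-tracking relation $\mathcal R$ from $S$ to itself and a finite set $Y\subseteq X^0$ such that every $z\in X^0$ has $(z,y)\in\mathcal R$ for some $y\in Y$. If $S\approx^\varepsilon_{\mathcal A}\hat S$, the same holds with $(y,z)\in\mathcal R$.

*Proof.* Given in Appendix A.1. □

The problem is to decide when $S_M$ has finite mutually similar abstractions, and to estimate the *conservatism*

$$\kappa(M,\bar M)=\inf\{\varepsilon:S_M\approx^\varepsilon S_{\bar M}\},\qquad M\le\bar M.$$

## 3. Networks with one unstable mode

### 3.1 Saturated cooperative networks

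Component $i$ has states $[-L,L]$, initial states $[-\ell,\ell]$, a finite input set $U_i\subset\mathbb R$, and dynamics

$$x_i'=f_i(x_i,u_i,w_i)=\operatorname{sat}\Big(d_ix_i+\sum_{j\in\mathcal N(i)}b_{ij}w_{ij}+u_i\Big).\tag{2}$$

Here $0\le d_i<1$, so each component is $\delta$-ISS. The weights $b_{ij}$ are positive for $j\in\mathcal N(i)$ and zero otherwise. Self-loops are allowed. With $A=\operatorname{diag}(d_i)+(b_{ij})$ and $g_i=\sum_jb_{ij}$, the system $S_M$ is

$$x'=\operatorname{sat}(Ax+u+v),\qquad v\in V_M=\prod_i[-g_i\mu_i,g_i\mu_i].$$

**Assumption 2.** The matrix $A$ is irreducible, $A\mathbf 1=a\mathbf 1$ with $a>1$, and all other eigenvalues have modulus below one.

Since $d_i+g_i=a>1$, condition (1) fails for all small $\varepsilon>0$.

Let $p>0$ satisfy $p^\top A=ap^\top$ and $p^\top\mathbf 1=1$. Put $Q=I-\mathbf 1p^\top$ and $\Gamma=\sum_{n\ge0}\|A^nQ\|<\infty$. Fix any $\mu^*>0$, restrict all tolerances to $[0,\mu^*]$, and set

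$$\rho=\frac{\max_{u\in U}\|u\|+a\mu^*}{a-1},\quad \varepsilon_0=\frac{(a-1)\rho}{a},\quad G=a\Gamma\ell,\quad T=G+\ell.$$

Until the end of Section 4.2, we impose Assumption 2 and

$$\ell\ge3\rho,\qquad L\ge2aT.\tag{3}$$

Constants may depend on these data, but never on the tolerances or the precision.

**Proposition 3.** Let $(x_n)$ be a run of $S_M$ from $X^0$.

- (a) If $|p^\top x_n|\le T+\rho$ for all $n<m$, then the first $m$ steps do not saturate. Moreover, $\|x_n\|<L-\rho$ and $\|Qx_n\|\le G$ for $n\le m$.
- (b) If $\pm x_m\ge2\rho\mathbf 1$, then $x_n=\pm L\mathbf 1$ for all $n\ge m+n_0$, where $n_0=\lceil\log_a(L/\rho)\rceil$.
- (c) If $B$ is a box, $z\in B$ and $\sigma\in p^\top B$, then some $z'\in B$ has $p^\top z'=\sigma$ and $\|z'-z\|\le|\sigma-p^\top z|/\min_ip_i$.

*Proof.* Given in Appendix A.2. □

### 3.2 The critical set

In a step without saturation, the unstable coordinate $s=p^\top x$ obeys

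$$s'=as+p^\top u+\omega,\qquad|\omega|\le(a-1)\,t(M),\qquad t(M)=\frac{\sum_ip_ig_i\mu_i}{a-1}.\tag{4}$$

Define the compact self-similar sets

$$K=\Big\{-\sum_{n\ge0}a^{-n-1}p^\top u_n:\ u_n\in U\Big\},\qquad E=\tfrac12(K-K).$$

Thus $K$ consists of the values of $s$ that some input sequence keeps bounded when $\omega=0$. We have $0\in E$ and $\max_{k\in K}|k|+t(M)\le\rho$. Since $(K-c)/a\subseteq K$ for $c\in p^\top U$,

$$d_K(az+c)\ge a\,d_K(z).\tag{5}$$

The set $E$ is covered by $(|U|^2-|U|+1)^n$ intervals of length $O(a^{-n})$. It therefore has measure zero when $a>|U|^2-|U|+1$.

## 4. Compositional abstractions beyond the small-gain condition

### 4.1 Conservatism of approximate composition

For $M\le\bar M$, write $t=t(M)$, $\bar t=t(\bar M)$, $\eta=\bar t-t$ and $D=d_E(\bar t)$. Choose $k,k'\in K$ with $|\bar t-(k'-k)/2|=D$, and put $\sigma=(k+k')/2$.

We first determine where a simulating state must lie.

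**Lemma 4.** Let $\mathcal R$ be $\varepsilon$-tracking from $S_{\bar M}$ to $S_M$, with $\varepsilon\le\varepsilon_0$. Let $(x,y)\in\mathcal R$ with $x\in X^0$. Put $s=p^\top x$, $\delta=p^\top(y-x)$ and $\gamma=\varepsilon/(2\varepsilon_0)$. Then

$$\eta-\gamma\,d_K(s+\bar t)\le\delta\le\gamma\,d_K(s-\bar t)-\eta,\tag{6}$$

and consequently

$$|\delta|+\eta\le\gamma\,(|s-\sigma|+D).\tag{7}$$

*Proof.* Take any $k_0\in K$, generated by inputs $(u_n)$. The points $k_{n+1}=ak_n+p^\top u_n$ stay in $K$. Run $S_{\bar M}$ from $x$ with these inputs and the top vertex of $V_{\bar M}$. Let $(y_n)$ be a related run from $y$, and let $\tau\in[1,\infty]$ be the first time with $|s_n|>T$.

By Proposition 3(a) and $\varepsilon<\rho$, both runs have norm below $L$ up to time $\tau$, so neither saturates. For finite $n\le\tau$, (4) gives

$$s_n+\bar t-k_n=a^n(s+\bar t-k_0),\qquad-\varepsilon\le\delta_n\le\eta+a^n(\delta-\eta).$$

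At $n=1$ we obtain $a\delta\ge(a-1)\eta-\varepsilon$. The bottom vertex gives the same bound for $-a\delta$. Hence $(a-1)\eta\le\varepsilon$, and

$$\delta\ge\eta-\frac{a\varepsilon}{a-1}\,a^{-n}\qquad\text{for finite }n\le\tau.$$

If $\tau=\infty$, then $\delta\ge\eta$. Otherwise $a^\tau|s+\bar t-k_0|\ge T-\rho\ge2\rho$. In both cases $\delta\ge\eta-\gamma|s+\bar t-k_0|$.

Optimizing over $k_0$ proves the left side of (6), and the bottom vertex gives the right side. Finally, $d_K(s\pm\bar t)\le|s-\sigma|+D$ yields (7). □

With a different constant, the necessary condition (6) also yields a simulation.

**Theorem 5.** Under Assumption 2 and (3), there is a constant $C$ such that, for all $M\le\bar M$ with $M\ne\bar M$,

$$\varepsilon_0\min\{1,\eta/D\}\le\kappa(M,\bar M)\le C\min\{1,\eta/D\},$$

where $\eta/0=\infty$. A full simulation from $S_{\bar M}$ to $S_M$ achieves the upper bound. Both bounds also hold with $\approx_{\mathcal A}$ in place of $\approx$.

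*Proof.* **Lower bound.** Consider a simulation or alternating simulation from $S_{\bar M}$ to $S_M$ of precision $\varepsilon\le\varepsilon_0$. It contains an initial pair with $x=\sigma\mathbf 1$ or $y=\sigma\mathbf 1$. In either case $|s-\sigma|\le|\delta|$, so (7) gives $\eta\le\gamma D$. This forces $D>0$ and $\varepsilon\ge2\varepsilon_0\eta/D$.

**Upper bound.** The identity is a full $0$-simulation from $S_M$ to $S_{\bar M}$. In the other direction, $X\times X$ is a full $2L$-simulation. We may therefore assume $\theta:=\eta/D\le\rho/L$. Note that $D\le\rho$, so $\eta\le\theta\rho$.

*Step 1: the unstable coordinate.* Let $J(s)=[\varphi(s),\psi(s)]$, where

$$\varphi(s)=s+\eta-\theta\,d_K(s+\bar t),\qquad\psi(s)=s-\eta+\theta\,d_K(s-\bar t).$$

Both maps are nondecreasing because $\theta\le1$. The interval is nonempty because

$$d_K(s+\bar t)+d_K(s-\bar t)\ge d_{K-K}(2\bar t)=2D.$$

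Suppose $c\in p^\top U$ and $|s'-as-c|\le(a-1)\bar t$. Monotonicity and (5) give

$$\varphi(s')\le a\varphi(s)+c+(a-1)t,\qquad\psi(s')\ge a\psi(s)+c-(a-1)t.$$

Hence, for every $\tilde s\in J(s)$, some $|\omega|\le(a-1)t$ puts $a\tilde s+c+\omega$ in $J(s')$. Also, every $\tilde s\in J(s)$ satisfies $|\tilde s-s|\le\theta(|s|+\rho)$.

*Step 2: initial states.* Let $\chi(s)$ be the point of $J(s)$ nearest to $s$. The map $\chi$ is continuous, moves points by at most $\eta\le\rho$, and fixes every $s$ with $|s|\ge2\rho$. It therefore maps $[-\ell,\ell]=p^\top X^0$ onto itself.

Call $(x_0,y_0)\in X^0\times X^0$ a starting pair if $p^\top y_0=\chi(p^\top x_0)$ and $\|y_0-x_0\|\le\eta/\min_ip_i$. By Proposition 3(c), every initial state occurs both as some $x_0$ and as some $y_0$.

*Step 3: the response.* Fix a starting pair, and let $(u_n,\bar v_n)$ drive $S_{\bar M}$ from $x_0$. Let $\tau$ be the first time with $|s_n|>T$. Let $v_n^c$ be $\bar v_n$ clipped to $V_M$, so that $\|v_n^c-\bar v_n\|=O(\theta)$.

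For $n<\tau$, take $\omega$ from Step 1 with $\tilde s=p^\top y_n$. Obtain $v_n\in V_M$ with $p^\top v_n=\omega$ by applying Proposition 3(c) to $v_n^c$. For $n\ge\tau$, take $v_n=v_n^c$. These choices use no future information.

By induction and Proposition 3(a), neither run saturates up to time $\tau$, and

$$p^\top y_n\in J(s_n),\qquad|\delta_n|\le\theta L\le\rho\qquad(n\le\tau).$$

*Step 4: the error.* For $n<\tau$ we have $p^\top(v_n-\bar v_n)=\delta_{n+1}-a\delta_n=O(\theta)$. Proposition 3(c) then gives $\|v_n-\bar v_n\|=O(\theta)$. Since $\Gamma<\infty$, it follows that $\|Q(y_n-x_n)\|=O(\theta)$. Hence $\|y_n-x_n\|=O(\theta)$ for all $n\le\tau$.

If $\tau$ is finite, say $s_\tau>T$, then $x_\tau,y_\tau\ge(T-\rho-G)\mathbf 1\ge2\rho\mathbf 1$. Each of the next $n_0$ steps multiplies the error by at most $a$ and adds $O(\theta)$. Afterwards both runs equal $L\mathbf 1$. The case $s_\tau<-T$ is symmetric.

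The set of all pairs $(x_n,y_n)$ obtained in this way is a full $O(\theta)$-simulation. □

**Remark 6.** If $t(M)\notin E$, the conservatism vanishes linearly as $\bar M$ decreases to $M$, although (1) fails. If $t(M)\in E$, then $D\le\eta$, so every enlargement costs at least $\varepsilon_0$. Arithmetic differences of Cantor sets, and the covering bound for them, play a similar role in homoclinic bifurcations (Palis and Takens, 1993). Lamb et al. (2015) study discontinuities of invariant sets under bounded noise.

### 4.2 Approximate (alternating) mutually similar composition

Let $h=L/n$ for a positive integer $n$, and let $\pi$ round each coordinate toward zero to $h\mathbb Z$. The local abstraction $\hat S_i$ has states $\pi([-L,L])$, initial states $\pi([-\ell,\ell])$ and internal inputs $\pi([-L-\mu^*,L+\mu^*]^{\mathcal N(i)})$. Its successors are

$$\hat\Delta_i(q,u_i,\hat w)=\{\pi(f_i(z,u_i,w)):\ |z|\le L,\ \pi(z)=q,\ \pi(w)=\hat w\}.$$

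Let $\hat S^h$ be the approximate composition of the $\hat S_i$ with tolerance $M+2h\mathbf 1$.

**Theorem 7.** Under Assumption 2 and (3), let $M\in[0,\mu^*/2]^N$, $D=d_E(t(M))$ and $0<\varepsilon\le\varepsilon_0/2$.

- (i) If $D>0$, some $\hat S^h$ with $O(1/(\varepsilon D))$ states per component satisfies $S_M\approx^\varepsilon\hat S^h$ and $S_M\approx_{\mathcal A}^\varepsilon\hat S^h$.
- (ii) If $D=0$, no finite $\hat S$ satisfies $S_M\approx^\varepsilon\hat S$ or $S_M\approx^\varepsilon_{\mathcal A}\hat S$.
- (iii) Let $D>0$, $N\ge2$ and $S_M\approx^\varepsilon\hat S$. Suppose that $\hat S$ has states $\prod_i\hat X_i$ and initial states $\prod_i\hat X_i^0$, and that the simulation from $S_M$ to $\hat S$ is a product of local relations. Then
$$|\hat X_i|\ge\frac{p_i(1-p_i)\rho\,\varepsilon_0}{2\varepsilon D}\qquad\text{for every }i.$$
- (iv) Whatever the value of $D$, no finite system is strongly $\varepsilon$-bisimilar to $S_M$.

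*Proof.* (i) The graph of $\pi$ is a full $h$-simulation from $S_M$ to $\hat S^h$. In particular, all inputs of $\hat S^h$ are enabled everywhere.

Conversely, let $\pi(x)=q$, and let $q'$ be a $u$-successor of $q$. The witnesses $z,w$ for coordinate $i$ satisfy $|z-x_i|\le2h$ and $|w_j-x_j|\le\mu_i+4h$. Since $\pi$ commutes with $\operatorname{sat}$,

$$q'=\operatorname{sat}(Ax+u+v)\quad\text{for some $v$ with}\quad|v_i|\le g_i\mu_i+5ah.$$

The inverse graph is thus a full $h$-simulation from $\hat S^h$ to $S_{\bar M}$, where $\bar\mu_i=\mu_i+5ah/g_i$. Here $\eta=5ah/(a-1)$.

Take $n=\lceil L/(c\varepsilon D)\rceil$ for a sufficiently small constant $c$. Then $\bar M\le\mu^*\mathbf 1$ and $d_E(\bar t)\ge D/2$. Composing with Theorem 5 gives a full simulation from $\hat S^h$ to $S_M$ of precision at most $h+2C\eta/D\le\varepsilon$.

In the remaining parts, we apply Lemma 4 to a $2\varepsilon$-tracking relation with $\bar M=M$. Thus $\eta=0$ and $\gamma=\varepsilon/\varepsilon_0\le1/2$.

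(ii) Suppose $\hat S$ exists, and take $\mathcal R$ and $Y$ from Proposition 1. For a related initial pair $(x,y)$, (7) says that $p^\top y-\sigma$ equals $p^\top x-\sigma$ times a factor in $[1/2,3/2]$. Apply this to the states $(\sigma+r)\mathbf 1$ as $r\downarrow0$. The finite set $p^\top Y-\sigma$ would then contain arbitrarily small positive numbers, which is impossible.

(iii) Let $z,z'$ lie within $(1-p_i)\rho$ of $\sigma$ and be related to the same state of $\hat X_i^0$. Complete $x_i=z$ to a vector $x\in X^0$ with $p^\top x=\sigma$, by giving the other coordinates a common value. Let $x'$ be $x$ with $z$ replaced by $z'$.

Both vectors are related to one initial abstract state. The composite relation therefore relates both to one concrete state $y$. Two applications of (7) give

$$p_i|z-z'|\le2\gamma D+\gamma p_i|z-z'|.$$

So each local state covers a set of diameter at most $4\gamma D/p_i$ within an interval of length $2(1-p_i)\rho$. The bound follows.

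(iv) Fix $k\in K$ and consider the initial states $x^j=(k-t+\rho4^{-j})\mathbf 1$, $j\ge0$. Under a strong bisimulation with a finite system, two of them, $x^i$ and $x^j$ with $i<j$, share an abstract state. Then $(x^i,x^j)$ belongs to a $2\varepsilon$-tracking relation. Its offset satisfies $\delta\le-\frac34\rho4^{-i}$, whereas (6) requires $\delta\ge-\frac12\rho4^{-i}$. □

**Remark 8.** Placing a grid model between two disturbance levels is due to Liu (2017). Returning to the original tolerance through a conservatism bound is the strategy of Belamfedel Alaoui et al. (2022). Theorem 7 shows that, on the present class, this strategy succeeds whenever any method does. If $a>|U|^2-|U|+1$, it succeeds for almost every $M$, although never for the exact composition $M=0$. By (iv), it is essential that the two directions may use different relations.

### 4.3 Nonlinear loops

The existence criterion does not depend on linearity in the scalar case. Let $S_\mu$ be the loop

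$$x'=\operatorname{sat}(f_u(w)),\qquad|w-x|\le\mu,\qquad X^0=X=[-L,L],$$

with $u$ in a finite set $U$. Assume that each $f_u:\mathbb R\to\mathbb R$ is Lipschitz and that, for some $\lambda>1$,

$$f_u(y)-f_u(x)\ge\lambda(y-x)\ \ (x\le y),\qquad\pm f_u\big(\pm(L-1-\mu^*)\big)\ge L.\tag{8}$$

For $|\nu|\le\mu^*$ and a finite input word $\alpha$, let $F_\alpha^\nu$ be the composition of the maps $x\mapsto f_u(x+\nu)$ along $\alpha$. By (8), an orbit that leaves $(-L+1,L-1)$ diverges monotonically, and the saturated run is $\operatorname{sat}F_\alpha^\nu$.

Let $K(\nu)$ be the set of points whose orbit is bounded along some infinite word, and put

$$E_f=\{\mu\in[0,\mu^*]:K(\mu)\cap K(-\mu)\ne\emptyset\}.$$

**Theorem 9.** Under these assumptions, let $0\le\mu<\mu^*$. If $\mu\notin E_f$, then for every $\varepsilon>0$ some finite $\hat S$ satisfies $S_\mu\approx^\varepsilon\hat S$. If $\mu\in E_f$, none does for $\varepsilon=1/2$. Moreover, $\dim_HE_f\le2\log|U|/\log\lambda$, so $E_f$ has measure zero when $\lambda>|U|^2$.

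*Proof.* **Existence.** As in Theorem 7(i), there are $h$-simulations from $S_\mu$ to the grid model, and from the grid model to $S_{\mu+5h}$. Indeed, a rounding error of $h$ is absorbed by moving $w$ by at most $h$. It therefore suffices to find an $\varepsilon$-simulation from $S_{\bar\mu}$ to $S_\mu$ when $\eta=\bar\mu-\mu>0$ is small.

Relate $x$ to $y$ if all finite words $\alpha$, including the empty word, satisfy

$$\operatorname{sat}F_\alpha^{\mu}(y)\ge\operatorname{sat}F_\alpha^{\bar\mu}(x)-\varepsilon,\qquad\operatorname{sat}F_\alpha^{-\mu}(y)\le\operatorname{sat}F_\alpha^{-\bar\mu}(x)+\varepsilon.\tag{9}$$

The first family defines an interval $[\varphi(x),L]$ of values of $y$. The second defines an interval $[-L,\psi(x)]$. Suppose $(x,y)$ is related and $x'$ is a $u$-successor of $x$. The words $u\alpha$ show that the largest $u$-successor of $y$ is at least $\varphi(x')$, and the smallest is at most $\psi(x')$. Hence (9) defines an $\varepsilon$-simulation, provided each $x$ is related to some $y$.

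The compact sets

$$C_n^\pm=\{x\in X:|F_\alpha^{\pm\mu}(x)|\le L+1\text{ for some word $\alpha$ of length }n\}$$

decrease to $K(\pm\mu)$ by König's lemma. So $C_n^+\cap C_n^-=\emptyset$ for some $n$.

Suppose $x\notin C_n^-$, and put $e=\lambda\eta/(\lambda-1)$. Induction gives $F_\alpha^\mu(x+e)\ge F_\alpha^{\bar\mu}(x)+e$, so $y=\operatorname{sat}(x+e)$ satisfies the first family. For $|\alpha|\le n$, both $F_\alpha^{-\mu}(y)$ and $F_\alpha^{-\bar\mu}(x)$ are within $O(\eta)$ of $F_\alpha^{-\mu}(x)$, uniformly in $x$. For small $\eta$, the second family therefore holds up to length $n$. From then on, both runs are saturated at the same end. The case $x\notin C_n^+$ is symmetric.

**Nonexistence.** Let $\sigma\in K(\mu)\cap K(-\mu)$. Suppose a finite abstraction exists, and take $Y$ from Proposition 1.

Along a word witnessing $\sigma\in K(\mu)$, the highest run from any $x>\sigma$ reaches $L$. All runs from $y\le\sigma$ stay below $L-1$. So $x$ must be related to a point of $Y$ above $\sigma$.

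Let $y_*$ be the least point of $Y$ above $\sigma$. Along a word witnessing $\sigma\in K(-\mu)$, all runs from all $y\ge y_*$ equal $L$ at some common time. If $x$ is close enough to $\sigma$, its lowest run is below $L-1$ at that time. This contradicts $1$-tracking.

**Dimension.** The inverse steps $x\mapsto f_u^{-1}(x)-\nu$ are increasing $\lambda^{-1}$-contractions of $[-L,L]$. Each infinite word $\alpha$ therefore has a unique point $k_\alpha(\nu)$ with bounded orbit, and $k_\alpha(\nu)-k_\alpha(\nu')\ge\nu'-\nu$ for $\nu\le\nu'$. Changing letters after the first $n$ moves this point by at most $2L\lambda^{-n}$.

Consequently, the solutions of $k_\alpha(\mu)=k_\beta(-\mu)$ with prescribed first $n$ letters of $\alpha$ and $\beta$ lie in an interval of length $2L\lambda^{-n}$. These $|U|^{2n}$ intervals cover $E_f$. □

### 4.4 Two unstable modes

The next network satisfies Assumption 2 except that its second eigenvalue is $a/3>1$.

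**Theorem 10.** In (2), take $N=2$, $d_i=0$, $b_{11}=b_{22}=2a/3$, $b_{12}=b_{21}=a/3$, $U_i=\{-1,1\}$, $\ell\ge1$ and $L\ge\max\{2,\ell\}$. For every $a\ge12$, there is a nonempty open interval of tolerances $\mu$ for which no finite $\hat S$ satisfies $S_{(\mu,\mu)}\approx^{1/2}\hat S$.

*Proof.* After reversing the sign of the second coordinate, the system is

$$x'=\operatorname{sat}(P^{-1}x+u+v),\qquad\|v\|\le r=a\mu,\qquad P=\frac1a\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$

Since $\|P\|\le1/4$, the contraction principle for compact sets (Hutchinson, 1981) gives a unique nonempty compact $\mathcal K\subseteq[-\frac13,\frac13]^2$ with

$$\mathcal K=\{P(\xi'\wedge\xi''-u):\ \xi',\xi''\in\mathcal K,\ u\in U\}.$$

By uniqueness, $\mathcal K$ is symmetric under exchange of coordinates.

*Step 1: the first projection of $\mathcal K$ contains an interval.* Let $e=(1,-1)$, so that $Pe=e/a$. Both sets $P(\mathcal K\mp e)$ lie in $\mathcal K$. Points of $P(\mathcal K-e)$ have nonpositive first and nonnegative second coordinate, and $P(\mathcal K+e)$ is the same set with coordinates exchanged.

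Let $I\subseteq[-\frac13,0]$ be the first projection of $P(\mathcal K-e)$. Every point of $I\times I$ is then the minimum of two points of $\mathcal K$. Hence $P(I\times I-u)\subseteq\mathcal K$, and for every $u\in U$,

$$I\supseteq\alpha(I-u_1)+\beta(I-u_2)-1/a,\qquad\alpha=5/a^2,\quad\beta=4/a^2.$$

Freeze the second summand and iterate. Since $I$ is closed, it contains a translate of $Z=\{\sum_{j\ge1}\pm\alpha^j\}$.

Now iterate the whole inclusion $n$ times. This produces $2^n$ summands, of which $n$ are translates of $\alpha^{n-1}\beta I$. So $I$ contains a scaled translate of the $n$-fold sum $Z+\dots+Z$. That sum has ratio $\alpha$ and $n+1$ equally spaced digits, so it is an interval once $(n+1)\alpha\ge1$.

Fix an open interval $J\subseteq I$, and take any $r$ with $j:=1-ar/(a-3)\in J$. Put $c=3r/(a-3)$ and $x_\xi=\xi+c\mathbf 1$ for $\xi\in\mathcal K$. Then $r\ge3/4$, $\|x_\xi\|\le2/3$ and $j+c=1-r$.

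*Step 2: an order constraint.* Let $\mathcal R$ be $1$-tracking from the system to itself. We claim that $(x_\xi,y)\in\mathcal R$ implies $y\le x_\xi$. Let $g\le1$ be the supremum of the coordinates of $y-x_\xi$ over all such pairs. If $\xi=P(\xi'\wedge\xi''-u)$, then

$$P^{-1}x_\xi+u=x_{\xi'}\wedge x_{\xi''}+r\mathbf 1.$$

Since $\|\xi'-\xi''\|\le2r$, both $x_{\xi'}$ and $x_{\xi''}$ are $u$-successors of $x_\xi$. The two responses from $y$ have norm below $2$, so they do not saturate. They imply

$$P^{-1}y+u\le x_{\xi'}\wedge x_{\xi''}+(r+g)\mathbf 1.$$

Subtracting and multiplying by the nonnegative matrix $P$ gives $g\le3g/a$. Hence $g\le0$, as claimed. Symmetrically, $(-x_\xi,y)\in\mathcal R$ implies $y\ge-x_\xi$.

*Step 3: infinitely many simulating states are needed.* For any $z$ with $j\pm z\in J$, choose $\xi,\xi'\in\mathcal K$ with $\xi_1=j+z$ and $\xi_1'=j-z$. Consider the initial state $x=P(z,-1)^\top$.

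Under the input $(1,1)$ it can move to $x_\xi$, whose first coordinate is $z+1-r$. Under $(-1,1)$ it can move to $-x_{\xi'}$, whose first coordinate is $z-1+r$. By Step 2, $(x,y)\in\mathcal R$ forces both $(P^{-1}y)_1\le z$ and $(P^{-1}y)_1\ge z$.

Distinct values of $z$ thus require distinct states $y$. By Proposition 1, no finite $\hat S$ exists. □

## 5. Case study: A mean-field network

### 5.1 Model description

Consider $N$ components

$$x_i'=\operatorname{sat}\Big(\frac aN\sum_{j=1}^Nw_{ij}+u_i\Big),\qquad u_i\in\{-1,1\},$$

with common tolerance $\mu$. For $a>1$, take $\mu^*=2/a$ and choose $\ell,L$ as in (3). Assumption 2 holds, $t=a\mu/(a-1)$, and

$$E=\Big\{\frac1N\sum_{n\ge1}e_na^{-n}:\ e_n\in\{-N,\dots,N\}\Big\}.$$

### 5.2 Existence of abstractions

The table shows which tolerances admit finite mutually similar abstractions of every precision. The first row is the contracting case, and the other two follow from Theorem 7.

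| Gain | Admissible $\mu\in[0,1/a]$ |
|---|---|
| $0<a<1$ | all |
| $1<a\le2N+1$ | none |
| $a>2N+1$ | all except a Cantor set of dimension $\log(2N+1)/\log a$ |

Raising the gain thus first destroys the abstractions and then restores them for almost every tolerance.

The dependence on $\mu$ is not monotone either. For $N=2$ and $a=9$,

$$E\cap[0,\infty)\subseteq[0,\tfrac1{72}]\cup[\tfrac3{72},\tfrac5{72}]\cup[\tfrac7{72},\tfrac9{72}].$$

The tolerances $2/81$ and $6/81$ both have $D=1/72$, so $O(1/\varepsilon)$ states per component suffice. Their midpoint $4/81$ has $t=1/18\in E$ and admits no finite abstraction of precision $\varepsilon_0/2$.

## 6. Conclusion

For the saturated cooperative networks of Section 3, the small-gain condition can be replaced by the necessary and sufficient condition $t(M)\notin E$. The distance to $E$ fixes the order of the conservatism and, for two or more components, the size of compositional abstractions. The existence criterion extends to scalar expanding nonlinear loops, while existence for almost every tolerance fails with two unstable modes. A full description of the critical tolerances for several unstable modes remains open.

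## Appendix A. Proofs

### A.1 Proof of Proposition 1

Let $\mathcal R_1\subseteq X\times\hat X$ and $\mathcal R_2\subseteq\hat X\times X$ be the two given relations, and let $\mathcal R$ be their composite.

In the plain case, $\mathcal R$ is $2\varepsilon$-tracking. Form $Y$ by choosing, for each initial $q$, one initial $y$ with $(q,y)\in\mathcal R_2$.

In the alternating case, $(q,z)\in\mathcal R_2$ forces all inputs to be enabled at $q$, so $\mathcal R$ is again $2\varepsilon$-tracking. Form $Y$ by choosing, for each initial $q$, one initial $y$ with $(y,q)\in\mathcal R_1$.

In both cases, the initial-state condition of the other relation gives the claim. □

### A.2 Proof of Proposition 3

Every step has $\|u+v\|\le(a-1)\rho$.

(a) As long as no saturation has occurred,

$$Qx_n=A^nQx_0+\sum_{j<n}A^{n-1-j}Q(u_j+v_j),$$

so $\|Qx_n\|\le G$. If also $|p^\top x_n|\le T+\rho$, then $\|x_n\|\le T+\rho+G\le2T-2\rho$. Therefore

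$$\|Ax_n+u_n+v_n\|\le2aT-(a+1)\rho<L-\rho.$$

The claim follows by induction.

(b) If $x\ge(\rho+z)\mathbf 1$ with $z\ge0$, then $Ax+u+v\ge(\rho+az)\mathbf 1$. Hence $x_{m+n}\ge\min\{L,\rho+a^n\rho\}\mathbf 1$. The negative case is symmetric.

(c) Move $z$ along the segment toward the top or bottom vertex of $B$ until $p^\top z'=\sigma$. All coordinates of $z'-z$ have the same sign, so $|p^\top(z'-z)|\ge\|z'-z\|\min_ip_i$. □
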